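\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\valid}{VALID\xspace}
\newcommand{\maxminm}{$\max$-m\xspace}
\newcommand{\minmaxm}{$\min$-M\xspace}
\newcommand{\minr}{$\min$-R\xspace}
\newcommand{\Prd}{\mathit{Prod}}
\newcommand{\Cp}{\mathit{Cap}}
\newcommand{\Pw}{\mathit{Pow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Balancing the sources of a smartgrid network: complexity and approximations for topologies with bounded bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution network is configured by orienting its links. The orientation determines the electric flow, and hence the load of every source. For tree networks, Barth, Mautor, Watel and Weisser gave an FPTAS for maximizing the minimum load (\maxminm) and an FPTAS with absolute error for minimizing the gap between the extreme loads (\minr).

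We obtain both schemes, with all capacities respected exactly, on every class of networks whose bonds (inclusion-minimal edge cuts) have bounded size $\beta$. Trees are the case $\beta=1$; cacti and graphs of bounded cyclomatic number are also covered. The running time is $(L/\eps)^{2^{O(\beta)}}$ for an input of length $L$. On trees with $n$ nodes and total demand $2^{O(n)}$, we also lower the number of arithmetic operations from $\widetilde O(n^{28}/\eps^7)$ to $\widetilde O(n^7/\eps^3)$ for \maxminm and $O(n^7/\eps^4)$ for \minr.

With numbers written in binary, the extension is best possible in two ways. Unless FPT = W[1], a recursively enumerable class of graphs closed under subdivision admits such schemes only if its bonds are bounded. Unless NP $\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$, the exponent $2^{O(\beta)}$ cannot be replaced by $2^{o(\beta)}$, even at treewidth two.
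\end{abstract}

\textit{Approximation scheme, Complexity dichotomy, Electrical network flow, Largest bond}

\section{Introduction}

A smartgrid draws its power from many sources of unequal capacities. Its operator has to serve every consumer without overloading any component, and would like all the sources to work at similar fractions of their capacities. These fractions are called the loads. In the model of \cite{Barth2021}, the operator chooses an acyclic orientation of the network, and every node then draws the power it needs in equal shares from its entering arcs. Balance can be sought by minimizing the maximum load (\minmaxm), by maximizing the minimum load (\maxminm), or by minimizing the difference of the two (\minr).

Deciding whether a feasible orientation exists (\valid) is NP-complete \cite{Barth2021}, even on planar graphs \cite{Planar}. Positive results are known for two topologies. On rings, \minr is polynomial \cite{Barth2021}. On trees, \valid is polynomial \cite{Barth2022}, and the three objectives were classified by Barth, Mautor, Watel and Weisser \cite{Barth2023}, which is the work closest to ours. They prove that \minmaxm is polynomial, that \maxminm and \minr are strongly NP-hard, and that \minr has no approximation of exponential relative ratio unless P = NP. Their main theorem gives an FPTAS for \maxminm and an FPTAS with absolute error for \maxminm and \minr. For $n$ nodes and total demand $\Pi$, the stated cost is $O(n^{21}(n\log n+\log\Pi)^7/\eps^7)$ arithmetic operations. They ask for faster algorithms, and for extensions to small cyclomatic number or small treewidth. We know of no later progress on these questions. Recent work on network reconfiguration, such as \cite{Wallisch2026}, minimizes losses over spanning trees, which is a different problem.

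We answer these questions. The relevant parameter is the size $\beta$ of a largest bond, that is, of a largest set of links whose removal is needed and suffices to split the network into two given connected parts. For an input of length $L$, we obtain both approximation schemes in time $(L/\eps)^{2^{O(\beta)}}$, and we solve \valid and \minmaxm exactly in time $L^{2^{O(\beta)}}$. Trees have $\beta=1$, cacti have $\beta\le2$, and cyclomatic number $c$ implies $\beta\le c+1$. On trees, with $\Lambda=n+\log\Pi$, we need only $O(n^5\Lambda^2\eps^{-3}\log(\Lambda/\eps))$ arithmetic operations for \maxminm and $O(n^5\Lambda^2\eps^{-4})$ for \minr. These results form Theorem~\ref{theo:main}.

We also show that one cannot go further when numbers are written in binary. Unless FPT = W[1], \valid is not polynomial on any recursively enumerable class that is closed under subdivision and has unbounded bonds (Theorem~\ref{theo:large}). Moreover, \valid is NP-hard on graphs of treewidth two with $\beta\le2\log_2n+2$. Hence small treewidth is not enough unless P = NP, and the exponent $2^{O(\beta)}$ cannot be made $2^{o(\beta)}$ unless NP $\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$ (Theorem~\ref{theo:log}). Neither theorem uses the Exponential Time Hypothesis, whose refutation has been announced (see \cite{Kundu2026}).

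From \cite{Barth2023} we take the idea of using rounded flows for the objective and exact flows for the capacities. The exact flows are the obstacle. A subtree meets the rest of a tree in one edge, so one best exact value is enough for each rounded value. A piece attached by several edges has to trade one exact flow against another. Our main new tool is a separation lemma for acyclic orientations (Lemmas~\ref{lem:two} and~\ref{lem:many}), which shows that these trade-offs have polynomially many steps when $\beta$ is bounded.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:large} and~\ref{sec:log} contain the hardness results, and Section~\ref{sec:approx} contains the algorithms.

\section{Model}
\label{sec:model}

A network is a simple connected graph $G=(V,E)$ with $n\ge2$ nodes, partitioned into sources $S\neq\emptyset$, switches $W$ and sinks $P$. A source $s$ has an integer production $\Prd(s)\ge1$, a switch $w$ an integer capacity $\Cp(w)\ge0$, and a sink $p$ an integer demand $\Pw(p)\ge0$. We set $\Pw(v)=0$ for $v\notin P$ and $\Pi=\sum_v\Pw(v)$. We assume $\Pi\ge1$, since otherwise all flows vanish. Numbers are written in binary, and $L$ is the length of the input.

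\subsection{Flow in the oriented graph and feasibility}

\begin{definition}[\cite{Barth2021,Barth2023}]
Consider an acyclic orientation of $G$, with in-degrees $d^-$ and out-degrees $d^+$. Let $d(v)=d^-(v)+\mathbf 1_S(v)$, where $\mathbf 1_S$ is the indicator of $S$. The \emph{demand constraints} are $d(v)\ge1$ for all $v$. When they hold, the flow is defined by
\begin{equation}
\label{eq:flow}
d(v)F(v)=\Pw(v)+\sum_{w:\,v\to w}F(w).
\end{equation}
Every arc entering $v$ carries $F(v)$, and a source $s$ produces $F(s)$. The orientation is \emph{feasible} if, in addition, $d(w)F(w)\le\Cp(w)$ for all $w\in W$ and $F(s)\le\Prd(s)$ for all $s\in S$.
\end{definition}

\begin{problem}[\valid]
Decide whether a given network has a feasible orientation.
\end{problem}

We write $\Omega=\prod_v(\deg(v)+1)!$. This integer has polynomially many bits.

\begin{lemma}
\label{lem:basic}
In an acyclic orientation satisfying the demand constraints, $\sum_{s\in S}F(s)=\Pi$. For each node $v$, we have $d(v)F(v)\le\Pi$, the number $\Omega F(v)$ is an integer, and $F(v)$ is either $0$ or at least $2^{-|E|}$.
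\end{lemma}
\begin{proof}
When \eqref{eq:flow} is summed over a set of nodes, the arcs inside the set cancel. Summing over $V$ gives the first claim, and summing over the nodes reachable from $v$ gives the second. Unrolling \eqref{eq:flow} writes $F(v)$ as the sum of $\Pw(v_r)/(d(v_0)\cdots d(v_r))$ over the directed paths $v=v_0,\dots,v_r$. So $F(v)\prod_wd(w)$ is an integer. The product $\prod_wd(w)$ divides $\Omega$ and is at most $\prod_w2^{d^-(w)}=2^{|E|}$.
\end{proof}

\subsection{Optimization versions}

The \emph{load} of a source $s$ is $F(s)/\Prd(s)$. For a feasible orientation, $m$ and $M$ denote the smallest and the largest load, and $R=M-m$ is the \emph{load reserve}.

\begin{problem}[\maxminm, \minmaxm, \minr]
Find a feasible orientation that maximizes $m$, minimizes $M$ or minimizes $R$, respectively, or report that none exists.
\end{problem}

An approximation algorithm must return a feasible orientation whenever there is one. Thus a lower bound for \valid applies to every approximation algorithm for these problems.

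\subsection{Bonds}

Auxiliary graphs may have parallel edges. A set of nodes is \emph{connected} if it is nonempty and induces a connected subgraph. We write $\partial X$ for the set of edges with exactly one end in $X$. A \emph{block} is a maximal connected subgraph that has an edge and no cut node of its own.

\begin{definition}
If a component of a graph $H$ is partitioned into two connected sets $X$ and $X'$, then $\partial X$ is a \emph{bond} with \emph{sides} $X$ and $X'$. We denote by $\beta(H)$ the largest size of a bond, with $\beta(H)=0$ if $H$ has no edge.
\end{definition}

Two disjoint connected sets in a connected graph can be grown, one adjacent node at a time, into the sides of a bond. Hence $\beta$ does not increase when we take a subgraph. It does not increase either when we contract a connected set.

\begin{example}
A bond of size $k$ lies in one block and gives this block at least $k-1$ independent cycles. So $\beta\le c+1$ if every block has cyclomatic number at most $c$. The converse fails: a ring in which every link is replaced by a smaller ring has $\beta=4$, although it is a single block with arbitrarily many cycles.
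\end{example}

\section{Complexity of \valid when the bonds are unbounded}
\label{sec:large}

Both of our reductions start from the following problem.

\begin{problem}[Choice Sum]
Given finite sets $A_1,\dots,A_k$ of non-negative integers, each containing $0$, and an integer $B$ with $1\le B\le\sum_i\max A_i$, decide whether $B=\sum_ia_i$ for some $a_i\in A_i$.
\end{problem}

It contains Subset Sum, so it is NP-hard. It is also W[1]-hard with parameter $k$. Indeed, it is W[1]-hard to decide whether a graph on the nodes $1,\dots,r$ has $k$ nodes whose closed neighborhoods $N[v]$ partition the node set (Perfect Code \cite{Downey1995}). Let each $A_i$ consist of $0$ and of the numbers $1+\sum_{u\in N[v]}(k+1)^u$, and let $B=k+\sum_{u=1}^r(k+1)^u$. No carry occurs in base $k+1$, so the two instances are equivalent. We may always increase $k$ by adding sets equal to $\{0\}$.

\paragraph{Encode a choice by a path}
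Let $\theta=2k+1$. For a given $i$, list the numbers $2\theta a$ and $2\theta a+2$, for $a\in A_i$, as $0=z_0<z_1<\dots<z_r=D_i$. The \emph{$i$-th selector} from $u$ to $v$ is a path from $u$ to $v$ whose inner nodes are $r+1$ switches alternating with $r$ sinks. The $j$-th sink has demand $z_j-z_{j-1}$, and every switch has capacity $D_i$. We write $D=\sum_iD_i$, so that $0<2\theta B<D$.

\begin{lemma}
\label{lem:selector}
Consider a network containing the $k$ selectors.
\begin{enumerate}
\item In a feasible orientation, no positive flow leaves a selector through its ends. The $i$-th selector draws some amount $\ell_i$ from its first end and $D_i-\ell_i$ from the other. If $\sum_i\ell_i=2\theta B$, the Choice Sum instance is positive.
\item If the instance is positive, each selector can be oriented from both ends toward one inner node, so that the constraints of its inner nodes hold and $\sum_i\ell_i=2\theta B$.
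\end{enumerate}
\end{lemma}
\begin{proof}
Every inner node needs an entering arc. So a selector is either a directed path or is oriented from both ends toward one inner node. If it is directed from $u$ to $v$, its first switch carries $D_i+F(v)$. Then $F(v)=0$ and $\ell_i=z_r$. Symmetrically, the opposite direction gives $F(u)=0$ and $\ell_i=z_0$. If the two directions meet at a switch, then $\ell_i=z_j$ for some $j$, and every $j$ can be obtained in this way. This proves the second item. If they meet at the $j$-th sink, then $\ell_i=(z_{j-1}+z_j)/2\equiv1\pmod\theta$.

In all cases $\ell_i$ is congruent to $0$, $1$ or $2$ modulo $\theta$, and to $0$ only if $\ell_i=2\theta a$ with $a\in A_i$. These $k$ residues add up to less than $\theta$. So they all vanish when $\sum_i\ell_i=2\theta B$.
\end{proof}

\begin{theorem}
\label{theo:large}
Let $\mathcal C$ be a class of connected graphs that is closed under subdivision of edges and on which $\beta$ is unbounded.
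\begin{enumerate}
\item If $\mathcal C$ is recursively enumerable, then \valid is not polynomial on $\mathcal C$ unless FPT = W[1].
\item If $\mathcal C$ is closed under taking connected minors, then \valid is NP-hard on $\mathcal C$.
\end{enumerate}
Moreover, \valid is W[1]-hard when parameterized by the cyclomatic number.
\end{theorem}
\begin{proof}
Take a connected graph having a bond of exactly $k$ edges, with sides $X$ and $X'$. Replace these edges by the $k$ selectors, each from its end in $X$ to its end in $X'$. Choose a source $s\in X$ of production $2\theta B$ and a source $s'\in X'$ of production $D-2\theta B$. The other nodes of $X\cup X'$ are switches of capacity $D=\Pi$.

In a feasible orientation, summing \eqref{eq:flow} over $X$ and over $X'$ gives $F(s)=\sum_i\ell_i$ and $F(s')=D-\sum_i\ell_i$. The productions force $\sum_i\ell_i=2\theta B$, so the instance is positive. Conversely, if it is positive, orient the selectors as in Lemma~\ref{lem:selector}, and orient the edges inside $X$ and $X'$ along breadth-first orders from $s$ and $s'$. This orientation is acyclic and satisfies the demand constraints. The same sums show that the productions are respected, and Lemma~\ref{lem:basic} shows that the capacities $D$ are.

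For the first item, enumerate $\mathcal C$ until a graph with a bond of at least $k$ edges appears, and pad the instance to the size of this bond. The enumeration depends on $k$ only, and the network built above belongs to $\mathcal C$. A polynomial algorithm on $\mathcal C$ would therefore put Choice Sum in FPT.

Now start from two nodes joined by $k$ parallel edges. The construction takes polynomial time and gives a subdivision of $K_{2,k}$, whose cyclomatic number is $k-1$. This proves the last claim. It also proves the second item, because such a class contains every $K_{2,k}$: subdivide the edges of a large bond, contract its two sides, and delete the surplus nodes.
\end{proof}

\section{Hardness for bonds of logarithmic size}
\label{sec:log}

The previous reduction spends one edge of a bond on each selector. Equal splitting lets us add up exponentially more selectors.

\begin{theorem}
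\label{theo:log}
\valid is NP-hard on networks of treewidth two with two sources and $\beta(G)\le2\log_2n+2$. Consequently, no algorithm decides \valid in time $L^{2^{o(\beta(G))}}$, even at treewidth two, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.
\end{theorem}
\begin{proof}
Pad a Choice Sum instance so that $k=2^h\ge2$, and let $C=D+1$.

\paragraph{Build the network}
Create nodes $v_0,\dots,v_k$, and put the $i$-th selector from $v_{i-1}$ to $v_i$. For $0<i<k$, the \emph{level} of $v_i$ is the largest $j$ such that $2^j$ divides $i$. Its \emph{parents} are $v_{i-2^j}$ and $v_{i+2^j}$, so its children are the nodes $v_{i\pm2^l}$ with $0\le l<j$. We make $v_i$ a sink of demand $2C$, and join it to each parent through a new switch of capacity $2^jC+D$. Thus $\Pi=2(k-1)C+D$. The nodes $v_0$ and $v_k$ are sources, with
\[
\Prd(v_k)=(k-1)C+\frac1k\Big(\sum_iiD_i-2\theta B\Big),\qquad \Prd(v_0)=\Pi-\Prd(v_k).
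\]
Both productions are positive. Multiplying all the data by $k$ makes them integers and does not affect feasibility. We argue with the unscaled data.

\paragraph{Size of the bonds}
Place $v_0,\dots,v_k$ on a line. The paths joining them span dyadic intervals, so they can be drawn above the line without crossings. The network is thus a subdivision of an outerplanar multigraph, and has treewidth two. Each gap between consecutive nodes $v_i$ is spanned by $h+1$ paths.

If all the $v_i$ lie on one side of a bond, this bond has two edges. Otherwise it has one edge on each path whose ends it separates, and no other edge. The two sides are connected and disjoint, so in this drawing they cannot alternate on four of the $v_i$. The side therefore changes at no more than two gaps, and $\beta(G)\le2h+2\le2\log_2n+2$.

\paragraph{Properties of a feasible orientation}
We show by induction on $j$ that a node $v_i$ of level $j$ has exactly two entering arcs, that the paths from its parents are directed toward it, and that $F(v_i)\ge2^jC$. By the induction hypothesis for its children,
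\[
d(v_i)F(v_i)\ge2C+2\sum_{l<j}2^lC=2^{j+1}C.
\]
So $F(v_i)>0$, and by Lemma~\ref{lem:selector} no selector arc enters $v_i$. A single switch cannot carry $2^{j+1}C>2^jC+D$. Hence both switches coming from the parents feed $v_i$, and each of them must be fed by its parent. This completes the induction. Both sources have a child, so their flows are positive and no selector arc enters them either.

Let $e_i$ be $\Pw(v_i)$ plus the amount that the selectors draw from $v_i$. Then $d(v_i)F(v_i)$ is $e_i$ plus the flows of the children of $v_i$. Multiply this equation by $i$ and sum over $0\le i\le k$. For $0<i<k$, the flow $F(v_i)$ has coefficient $2i$ on the left and $(i-2^j)+(i+2^j)$ on the right, so it cancels. What remains is
\begin{equation}
\label{eq:moment}
kF(v_k)=\sum_iie_i=k(k-1)C+\sum_iiD_i-\sum_i\ell_i .
\end{equation}

\paragraph{Equivalence}
The two productions add up to $\Pi$. So a feasible orientation has $F(v_k)=\Prd(v_k)$, and \eqref{eq:moment} gives $\sum_i\ell_i=2\theta B$. The instance is then positive.

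Conversely, suppose that it is positive. Orient the selectors as in Lemma~\ref{lem:selector}, and all the other paths from parent to child. This orientation is acyclic and satisfies the demand constraints. The flow is linear in the demands. At a node of level $j$, the demands $2C$ contribute exactly $2^jC$ to it, and the selectors contribute at most $D$ by Lemma~\ref{lem:basic}. So the switch capacities are respected. Equation \eqref{eq:moment} applies and gives $F(v_k)=\Prd(v_k)$, and hence $F(v_0)=\Prd(v_0)$.

This proves NP-hardness. On these networks $L^{2^{o(\beta(G))}}=2^{L^{o(1)}}$, which gives the second claim.
\end{proof}

\section{Approximability of \maxminm and \minr}
\label{sec:approx}

We first reduce the optimization problems to the search for a \emph{certificate}, which proves by local conditions that all loads lie in a given interval. We then find certificates quickly on trees. The remaining subsections find them on graphs with bounded bonds. Throughout, we assume without loss of generality that $1/\eps$ is an integer and $\eps\le1/2$.

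\subsection{Rounding the flow from below}

A certificate bounds each flow from both sides. The upper bound is an exact integer, in units of $1/\Omega$. The lower bound is a floating-point number, as in \cite{Barth2023}.

Fix rationals $\lambda\ge0$ and $\mu\in[0,1]$, and let $U=\Omega\Pi$. For $d\ge1$, let $c_v(d)$ be $U$ for a sink, $\min(U,\lfloor\Omega\,\Cp(v)/d\rfloor)$ for a switch, and $\min(U,\lfloor\Omega\mu\,\Prd(v)\rfloor)$ for a source. Let $\tau=(n+|E|)/\eps$ and
\[
Y=\{0\}\cup\{2^ij/\tau:\ i,j\in\mathbb Z,\ \tau\le j<2\tau,\ -|E|-1\le i\le\log_2\Pi\}.
\]
Then $|Y|=O(\tau(|E|+\log\Pi))$. Rounding a number of $[2^{-|E|-1},\Pi]$ down to $Y$ multiplies it by at least $1-1/\tau$. Finally, let $\rho(y,z)=\min(\tau,\lfloor\tau y/z\rfloor)$ for $z>0$, and $\rho(y,0)=\tau$.

\begin{definition}
A \emph{$(\lambda,\mu)$-certificate} is an acyclic orientation satisfying the demand constraints, together with integers $x_v\ge0$ and numbers $y_v\in Y$, such that at every node $v$:
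\begin{itemize}
\item[(C1)] $\Omega\,\Pw(v)+\sum_{v\to w}x_w\le d(v)x_v$ and $x_v\le c_v(d(v))$;
\item[(C2)] the \emph{score} $j=\sum_{v\to w}\rho(y_w,d(v)y_v)$ is \emph{admissible}, which means that $\Pw(v)+j\,d(v)y_v/\tau\ge d(v)y_v$;
\item[(C3)] if $v\in S$, then $y_v\ge(1-\eps)\lambda\,\Prd(v)$.
\end{itemize}
\end{definition}

Note that every score $j\ge\tau$ is admissible.

\begin{lemma}
\label{lem:certificate}
The orientation of a $(\lambda,\mu)$-certificate is feasible, and its loads lie in $[(1-\eps)\lambda,\mu]$. Conversely, every feasible orientation with loads in $[\lambda,\mu]$ extends to a $(\lambda,\mu)$-certificate.
\end{lemma}
\begin{proof}
Since $z\rho(y,z)/\tau\le y$, condition (C2) implies $d(v)y_v\le\Pw(v)+\sum_{v\to w}y_w$. With (C1), an induction in reverse topological order gives $y_v\le F(v)\le x_v/\Omega$. The first claim follows.

For the converse, $x_v=\Omega F(v)$ satisfies (C1). We define $y$ in reverse topological order. At $v$, let $t=(\Pw(v)+\sum_{v\to w}y_w)/d(v)$, and obtain $y_v$ by rounding $(1-d^+(v)/\tau)\,t$ down to $Y$. Let $e_v$ be the sum of $d^+(w)+1$ over the nodes $w$ treated so far, including $v$. Then $e_v\le\eps\tau$, and we claim that
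\[
(1-e_v/\tau)F(v)\le y_v\le F(v).
\]
Indeed, by induction the number being rounded lies between $(1-(e_v-1)/\tau)F(v)\ge F(v)/2$ and $F(v)$. By Lemma~\ref{lem:basic} it is $0$ or lies in $[2^{-|E|-1},\Pi]$, so the rounding multiplies it by at least $1-1/\tau$. The claim follows, and it implies (C3).

If one term of the score of $v$ equals $\tau$, then (C2) holds. Otherwise $y_v>0$ and each floor loses less than one. The left side of the inequality in (C2) is then at least $d(v)t-d^+(v)d(v)y_v/\tau$. As $y_v\le t$, this is at least $d(v)(1-d^+(v)/\tau)\,t\ge d(v)y_v$.
\end{proof}

\subsection{Approximation factor}

A \emph{search} for $(\lambda,\mu)$ returns the orientation of a $(\lambda,\mu)$-certificate, and fails if there is no such certificate. By Lemma~\ref{lem:certificate}, the search for $(0,1)$ decides \valid.

\begin{lemma}
\label{lem:factor}
Suppose that a feasible orientation exists. Let $m^*$ and $R^*$ be the optimal values of \maxminm and \minr. One can find a feasible orientation
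\begin{enumerate}
\item with $m\ge(1-2\eps)m^*$, using $O(\log|Y|)$ searches;
\item with $R\le R^*+3\eps$, using $O(1/\eps)$ searches;
\item with minimum $M$, using a number of searches polynomial in $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma=\max_s\Prd(s)$. By Lemma~\ref{lem:basic}, $\sigma m^*$ is $0$ or lies in $[2^{-|E|},\Pi]$. Take $\mu=1$ and $\lambda=y/\sigma$ with $y\in Y$. By bisection, find a value $y$ for which the search succeeds and whose successor in $Y$ fails or does not exist. Every $y\le\sigma m^*$ succeeds, so the value found is at least $(1-1/\tau)\sigma m^*$. Its orientation has $m\ge(1-\eps)^2m^*$.

For \minr, start with $\lambda=\mu=0$. Add $\eps$ to $\lambda$ after a success and to $\mu$ after a failure. Stop when one of them exceeds $1$, and return the best orientation found. Let $\lambda^*$ and $\mu^*$ be the extreme loads of an optimal orientation, rounded down and up, respectively, to multiples of $\eps$. The walk eventually leaves the box $\lambda\le\lambda^*$, $\mu\le\mu^*$. In this box, no search with $\mu=\mu^*$ fails. So the walk leaves by a success with $\lambda=\lambda^*$ and $\mu\le\mu^*$. This success gives $R\le\mu^*-(1-\eps)\lambda^*\le R^*+3\eps$.

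For \minmaxm, the search for $(0,\mu)$ succeeds exactly when some feasible orientation has $M\le\mu$. All loads are multiples of $1/(\Omega\prod_s\Prd(s))$, so we bisect over these multiples.
\end{proof}

\subsection{Compute a certificate in a tree}

We use the two functions $i$ and $o$ of \cite{Barth2022,Barth2023}, and their device of sorting the neighbors by $o$. Much of the saving comes from adding scores, which take only $\tau+1$ relevant values and do not have to be rounded again.

\begin{lemma}
\label{lem:tree}
On a tree, a search takes $O(n^5\Lambda^2/\eps^3)$ arithmetic operations on numbers of polynomial length, where $\Lambda=n+\log\Pi$.
\end{lemma}
\begin{proof}
Root the tree, and let $v$ have parent $u$. Consider the ways to orient and label the subtree of $v$ so that the demand constraints and (C1)--(C3) hold at all its nodes. Let $i(v,y)$ be the least possible $x_v$ when $u\to v$ and $y_v=y$. Let $o(v,y)$ be the largest possible $x_u\ge0$ when $v\to u$ and $y_u=y$; every smaller non-negative integer is then possible too. These values are $+\infty$ and $-\infty$, respectively, if there is no such way. We compute them from the leaves upward.

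Let $v$ have $r$ children. Fix $d=d(v)\ge1$ and a value $y=y_v$ allowed by (C3). For a child $w$ and $0\le j\le\tau$, let $A_w[j]$ be the minimum of $i(w,y')$ over the $y'\in Y$ with $\rho(y',dy)=j$. Sort the children as $w_1,\dots,w_r$ by non-increasing $o(w,y)$. Set $b_0=c_v(d)$ and $b_t=\min(c_v(d),o(w_t,y))$ for $1\le t\le r$.

Suppose that exactly $a$ children point to $v$, all of them among $w_1,\dots,w_t$, and that each other child $w$ contributes some $j_w$ to the score. Let $\Xi[t,a,j]$ be the minimum of $\Omega\,\Pw(v)+\sum_wA_w[j_w]$ over such choices with $\min(\tau,\sum_wj_w)=j$. With $a=d-\mathbf 1_S(v)$, we have the following.
\begin{itemize}
\item $i(v,y)$ is the least value $\lceil\Xi[t,a-1,j]/d\rceil$ that is at most $b_t$, over all $d,t,j$ such that $a\ge1$ and $j$ is admissible.
\item $o(v,y')$ is the largest non-negative value $db_t-\Xi[t,a,j]$, over all $y,d,t,j$ such that $j+\rho(y',dy)$ is admissible.
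\item If $v$ is the root, a certificate exists if and only if $\Xi[t,a,j]\le db_t$ for some $y,d,t$ and some admissible $j$.
\end{itemize}
Indeed, given a valid labeling, let $t$ be the last index of a child that points to $v$, or $0$ if there is none. Then $x_v\le b_t$, and the corresponding entry of $\Xi$ is at most the contribution of $\Pw(v)$ and of the children to (C1). Conversely, each value listed above is realized by optimal labelings of the subtrees of the children. We take for $x_v$ the ceiling in the first case and $b_t$ in the other two. The children pointing to $v$ accept this value because $x_v\le b_t$.

To compute $\Xi$, build tables indexed by $(a,j)$ for the prefixes $w_1,\dots,w_t$, adding one child at a time. Likewise build tables indexed by $j$ for the suffixes $w_{t+1},\dots,w_r$, in which no child points to $v$. Then combine the two tables for each $t$. Each of these $O(r+1)$ steps costs $O((r+1)\tau^2)$. To update $o$, first maximize over $t$ and $j$ for each of the $\tau+1$ values of $\rho(y',dy)$, and then scan the $y'\in Y$.

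One triple $(v,d,y)$ thus costs $O((r+1)^2\tau^2+(r+1)|Y|)$, and $d$ takes at most $r+2$ values. The total is $O(n^3\tau^2|Y|+n^2|Y|^2)$. As $\tau=O(n/\eps)$, $|Y|=O(\tau\Lambda)$ and $n\le\Lambda$, the bound follows. The orientation is recovered by backtracking.
\end{proof}

\subsection{Separating an acyclic orientation}

The \emph{head} of an arc $u\to v$ is $v$. Components and bonds always refer to the underlying undirected graph.

\begin{definition}
Let $T$ be a set of nodes and $Z$ a set of arcs of an oriented graph $H$. The \emph{ports} are the nodes of $T$ and the heads of the arcs of $Z$. We say that $Z$ \emph{isolates} $T$ if every component of $H-Z$ contains at most one port.
\end{definition}

\begin{remark}[Intuition]
All the arcs of $Z$ that enter a component end at its port, so they all carry the same flow. The component then has a single number to minimize, as a subtree does. The difficulty is that cutting an arc creates a new port, which must be separated in turn.
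\end{remark}

We need an inequality in the style of Kraft's for 3-connected graphs. It rests on Tutte's non-separating paths \cite{Tutte1963}, whose short existence proof we include.

\begin{lemma}
\label{lem:kraft}
Let $e=[s,t]$ be an edge of a simple 3-connected graph $G_0$. For an edge $f\ne e$, let $k(f)$ be the largest size of a bond containing both $e$ and $f$. Then $k(f)\ge3$ and $\sum_{f\ne e}4^{2-k(f)}\le1$.
\end{lemma}
\begin{proof}
Let $x\notin\{s,t\}$ be an end of $f$. Among the paths $\gamma$ from $s$ to $x$ that avoid $t$, take one for which the component $C$ of $t$ in $G_0-V(\gamma)$ is largest, and then a shortest one. This path is induced. We claim that $G_0-V(\gamma)$ is connected.

Mark the two ends of $\gamma$ and its nodes adjacent to $C$. No other component has two neighbors on $\gamma$ with a marked node strictly between them, since rerouting $\gamma$ through this component would enlarge $C$. So each other component has all its neighbors on one segment between consecutive marked nodes. If such a component exists, it has at least three neighbors, and its segment has an inner node. The two ends of the segment then separate this inner node from $t$, which contradicts 3-connectivity. The claim follows.

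If the other end of $f$ is not on $\gamma$, let $\gamma_f=\gamma$. Otherwise $f$ is the last edge of $\gamma$, and we let $\gamma_f=\gamma-x$; the complement stays connected because $x$ has a neighbor outside $\gamma$. In both cases $\partial V(\gamma_f)$ is a bond containing $e$ and $f$, and $f$ is incident with the last node of $\gamma_f$. As $\gamma_f$ is induced,
\[
k(f)\ge2+\sum_{v\in\gamma_f}(\deg(v)-2)\ge3.
\]

Consider a random walk that enters $s$ by $e$. At each node, it leaves by a uniformly chosen edge other than the one it came by, and then stops with probability $1/2$. The probability that it follows $\gamma_f$, then $f$, and then stops is
\[
\prod_{v\in\gamma_f}\frac1{2(\deg(v)-1)}\ \ge\ \prod_{v\in\gamma_f}4^{2-\deg(v)}\ \ge\ 4^{2-k(f)}.
\]
These events are disjoint for distinct edges $f$.
\end{proof}

We also use Tutte's decomposition into 3-connected components \cite{Tutte1966}, in its rooted form, the SPQR-tree \cite{DiBattista1996}. Applied to $H$ plus a new edge $[s,t]$, it gives the following. If $H$ is a single block and $s\ne t$ are two of its nodes, then one of three cases holds.
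\begin{itemize}
\item[(Q)] $H$ is a single edge.
\item[(P)] $H$ is the union of two edge-disjoint connected graphs whose common nodes are exactly $s$ and $t$.
\item[(R)] There is a simple 3-connected graph $G_0$ with an edge $e=[s,t]$ such that $H$ is obtained from $G_0-e$ by replacing each edge $f$ by a connected graph $H_f$. The graph $H_f$ contains the two ends of $f$ and meets the rest of $H$ only in these ends.
\end{itemize}

\begin{lemma}
\label{lem:two}
Let $H$ be a connected graph with an acyclic orientation, and let $s\ne t$ be two nodes. Let $b$ be the largest size of a bond separating $s$ from $t$. Then some set $Z$ of at most $2\cdot8^{b-1}$ arcs isolates $\{s,t\}$. If $s$ and $t$ lie in a common block, $8^{b-1}$ arcs suffice.
\end{lemma}
\begin{proof}
We use induction on the number of edges. We may discard the blocks outside the chain of blocks leading from $s$ to $t$: once put back uncut, they add no port and merge no components. So let $H$ be a chain of blocks $K_1,\dots,K_r$, where $K_j$ joins $u_{j-1}$ to $u_j$, with $u_0=s$ and $u_r=t$.

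\emph{Several blocks.} Give the nodes distinct heights that decrease along the arcs, and let $u_j$ be the lowest of $u_0,\dots,u_r$. Let $K$ be one of the at most two blocks containing $u_j$, and let $a\in\{u_{j-1},u_{j+1}\}$ be its other end. In $K$, contract into $a$ the connected set $A$ of nodes that have a directed path to $a$. As $a$ is higher than $u_j$, we have $u_j\notin A$. No arc of $K$ enters $A$. So the contracted graph is acyclic, and no arc enters $a$ in it.

The contracted graph has no cut node except possibly $a$, so $a$ and $u_j$ lie in a common block of it. Its bonds separating $a$ from $u_j$ are bonds of $H$ separating $s$ from $t$. By induction, at most $8^{b-1}$ of its arcs isolate $\{a,u_j\}$. The same arcs isolate $\{a,u_j\}$ in $K$, and the component of $a$ contains none of their heads.

Let $Z$ be the union of these at most two sets. In $H-Z$, the component of $a$ is extended by the part of the chain beyond $a$, and its only port is $s$ or $t$. The only port in the component of $u_j$ is $u_j$. The other components are unchanged. So $Z$ isolates $\{s,t\}$.

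\emph{One block.} In case (Q), we cut the edge. In case (P), let $b_1,b_2\ge1$ be the values of $b$ for the two parts. Then $b_1+b_2\le b$. The union of the two sets given by induction isolates $\{s,t\}$ and has at most $4\cdot8^{b-2}\le8^{b-1}$ arcs.

In case (R), let $b_f$ be the largest size of a bond of $H_f$ separating the ends of $f$. Take a bond of $G_0$ of size $k(f)$ containing $e$ and $f$. Remove $e$, replace $f$ by a bond of size $b_f$ of $H_f$ separating its ends, and replace each other edge $f'$ by any bond of $H_{f'}$ separating its ends. We get a bond of $H$ separating $s$ from $t$. Hence $b_f\le b+2-k(f)$.

By induction, isolate the ends of $f$ in each $H_f$, and let $Z$ be the union of these sets. Components from different graphs $H_f$ are glued only at a node of $G_0$, which is the only port of each of them. So $Z$ isolates $V(G_0)$, and in particular $\{s,t\}$. By Lemma~\ref{lem:kraft},
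\[
|Z|\le8^{b-1}\sum_f2\cdot8^{2-k(f)}\le8^{b-1}\sum_f4^{2-k(f)}\le8^{b-1}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:many}
Let $H$ have an acyclic orientation, with $\beta(H)\le\beta$. Let $I$ and $J$ be disjoint sets of nodes with no directed path from $J$ to $I$. Then $J$ is isolated by a set $Z$ of at most $(|I|+|J|)\,8^\beta$ arcs such that the components of $H-Z$ meeting $I$ contain no port.
\end{lemma}
\begin{proof}
First, any set $T$ can be isolated with at most $|T|\,8^\beta$ arcs. Start with no arc, and add the nodes of $T$ one at a time. If the new node lies in a component that already has a different port, apply Lemma~\ref{lem:two} to this component and these two nodes. All the new heads lie in this component, so the other components are not affected.

Now let $A$ be the set of nodes with a directed path to $I$, including $I$. It is disjoint from $J$, no arc enters it, and every component of $H[A]$ meets $I$. Contract each of these components. The resulting graph is acyclic. In it, isolate $J$ together with the at most $|I|$ contracted nodes. A contracted node is not a head, and its component contains no head and no node of $J$. Undoing the contractions gives the result.
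\end{proof}

The last lemma of this subsection drives the recursion of our algorithm. It is the cographic case of a lemma of Seymour on matroids, which is used for such recursions in \cite{Ding1995,DeVos2020}.

\begin{lemma}[Seymour]
\label{lem:seymour}
If $B$ is a largest bond of a block $K$, then $\beta(K-B)<|B|$.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ be the sides of $B$. By symmetry, consider a bond $B'$ of $K[X]$, with sides $X_1$ and $X_2$, where $X_1$ is adjacent to $X'$. If $X_2$ is adjacent to $X'$ too, then $\partial X_1$ is a bond of $K$ that strictly contains $B'$.

Otherwise, by Menger's theorem, there are two paths from $X_2$ to $X'$ whose interiors are disjoint nonempty subsets of $X_1$. Grow these interiors into a partition of $X_1$ into connected sets $V_1$ and $V_2$. Both $\partial V_1$ and $\partial V_2$ are bonds of $K$. So $2|B|\ge|\partial V_1|+|\partial V_2|\ge|B|+|B'|+2$.
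\end{proof}

\subsection{Compute a certificate when the bonds are bounded}

\subsubsection{Systems of rules}

We generalize certificates to a problem that keeps its form when an edge or a block is removed.

\begin{definition}
A \emph{system} on a simple graph $H$, with bounds $N$ and $U$, gives each node a set of at most $N$ \emph{states}. These sets are disjoint, and their union is totally ordered. Each ordered pair $(q,q')$ of states of adjacent nodes has a weight $\omega(q,q')\in\{0,\dots,N\}$. Each state $q$ has an integer $d_q\ge1$ and a list of \emph{rules}, which are integer triples $(\kappa,p,c)$ with $0\le\kappa\le N$ and $0\le c\le U$.

A \emph{solution} chooses a state $q_v$ and an integer $x_v\ge0$ for every node $v$. Each edge is oriented from the greater state to the smaller one. For every $v$, some rule $(\kappa,p,c)$ of $q_v$ must satisfy
\[
\sum_{w\text{ adjacent to }v}\omega(q_v,q_w)=\kappa,\qquad p+\sum_{v\to w}x_w\le d_{q_v}x_v,\qquad x_v\le c.
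\]
\end{definition}

\begin{lemma}
\label{lem:encode}
One can build a system on $G$ whose solutions have exactly the orientations of the $(\lambda,\mu)$-certificates. The time needed, $N$ and $\log U$ are polynomial in $L$, $1/\eps$ and the lengths of $\lambda$ and $\mu$.
\end{lemma}
\begin{proof}
The states of $v$ are the tuples $q=(v,r,d,y)$ with $1\le r\le n$, $1\le d\le\deg(v)+\mathbf 1_S(v)$ and $y\in Y$ allowed by (C3). Order them by $r$, breaking ties arbitrarily, and set $d_q=d$. For $q'=(w,r',d',y')$, let $\omega(q,q')=1$ if $q'>q$, and $\omega(q,q')=n\rho(y',dy)$ otherwise. The rules of $q$ are
\[
\big(d-\mathbf 1_S(v)+nj,\ \ \Omega\,\Pw(v),\ \ c_v(d)\big)
\]
for the admissible scores $0\le j\le n\tau$. We can take $N=O(n^2|Y|)$.

The total weight at $v$ is $d^-(v)$ plus $n$ times the score computed with $d$ and $y$. As $d^-(v)<n$, the rules say exactly that $d(v)=d$ and that (C1) and (C2) hold. The orientation of a solution is acyclic, and every acyclic orientation arises from suitable ranks $r$.
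\end{proof}

In the rest of this subsection, $\beta\ge1$, and all graphs have at most $n$ nodes and bonds of size at most $\beta$. To \emph{fix} the state of a node is to delete its other states. To \emph{detach} an edge $[u,v]$ whose ends have fixed states is to delete it, to subtract $\omega(q_u,q_v)$ from $\kappa$ in the rules of $u$, and to do the same at $v$ with $\omega(q_v,q_u)$. Rules with $\kappa<0$ are dropped.

\subsubsection{Trade-offs have few steps}

Let $I$ and $J$ be sets of nodes with fixed states and $|I|+|J|\le2\beta$. Suppose that every state in $I$ is greater than every state in $J$. For $\xi\in\{0,\dots,U\}$, a \emph{$\xi$-solution} is a solution of the system in which $\xi$ is added to $p$ in all the rules of the nodes of $I$. Let
\[
g(\xi)=\min\Big\{\sum_{v\in J}x_v:\ (q,x)\text{ is a $\xi$-solution}\Big\},
\]
with $g(\xi)=+\infty$ if there is none. A $\xi$-solution remains a solution when $\xi$ decreases, so $g$ is non-decreasing.

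The next proof combines two solutions by taking minima, in the spirit of the min- or max-closed constraints of \cite{Jeavons1995}. Solutions of a system are not closed under minima in general. Lemma~\ref{lem:many} is what makes the combination possible.

\begin{lemma}
\label{lem:steps}
The function $g$ takes at most $\Psi=(nN)^{4\beta8^\beta}$ finite values.
\end{lemma}
\begin{proof}
For each $\xi$ with $g(\xi)$ finite, choose an optimal $\xi$-solution. Its orientation has no directed path from $J$ to $I$, so Lemma~\ref{lem:many} gives a set $Z$ of at most $2\beta8^\beta$ arcs. The \emph{signature} of $\xi$ is $Z$ together with the states of the ends of its arcs. An arc with its two states can be chosen in fewer than $(nN)^2$ ways, so there are at most $\Psi$ signatures. It is enough to show that $g(\xi)=g(\xi')$ when $\xi<\xi'$ have the same signature.

Let $(q,x)$ and $(q',x')$ be their solutions. The components of $H-Z$ and the ports are the same for both. We build a third assignment. On a component having a port $u$ with $x_u<x'_u$, copy $(q,x)$. On every other component, copy $(q',x')$. Each port $u$ thus receives $\min(x_u,x'_u)$.

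Compare the situation of a node $v$ with that in the solution it was copied from. Its neighbors have the same states: they are either in its component, or joined to it by an arc of $Z$, where the signatures agree. Its successors in its component keep their values. Its other successors are ports, whose values have not increased. So the rule of $v$ still holds.

The nodes of $I$ lie in components without a port, so they were copied from the $\xi'$-solution. The rules of the other nodes do not depend on $\xi$. We have therefore built a $\xi'$-solution. Every node of $J$ is a port, so $g(\xi')\le\sum_{v\in J}x_v=g(\xi)\le g(\xi')$.
\end{proof}

A \emph{corner} of $g$ is a pair $(\xi,\eta)$, where $\eta$ is a finite value of $g$ and $\xi$ is the largest argument with this value. All corners can be listed with $O(\Psi\log(nU))$ \emph{tests} of the form ``$g(\xi)\le\eta$?''. Starting at $\xi=0$, bisect over $\{0,\dots,nU\}$ to find $g(\xi)$, bisect again to find the last argument with this value, and continue from the next argument. Stop when the value is infinite or the argument exceeds $U$.

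\subsubsection{Removing an edge or a block}

\begin{lemma}
\label{lem:edge}
Let $e$ be an edge of $H$. Deciding whether a system on $H$ has a solution reduces to deciding $O(N^2\Psi\log(nU))$ systems on $H-e$, none of which has more rules.
\end{lemma}
\begin{proof}
Fix the states of the two ends of $e$ in every possible way, and name the ends so that $q_u>q_v$. Detach $e$, and take $I=\{u\}$ and $J=\{v\}$. A solution on $H$ with these states is a $\xi$-solution for $\xi=x_v$. Conversely, a $\xi$-solution with $x_v\le\xi$ is a solution on $H$. So there is a solution with these states if and only if $g(\xi)\le\xi$ for some $\xi$, that is, if and only if some corner has $\eta\le\xi$. To test $g(\xi)\le\eta$, add $\xi$ to $p$ in the rules of $u$, and replace $c$ by $\min(c,\eta)$ in the rules of $v$.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $K$ be a block of $H$ and $v$ a node of $K$ such that no other node of $K$ has a neighbor outside $K$. By deciding $O(N^{\beta+1}\Psi\log(nU))$ systems on $K$, we can delete $K-v$ and change the rules of $v$ so that the new system has a solution if and only if the old one does. At most $N^{\beta+1}\Psi$ new values of $c$ appear.
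\end{lemma}
\begin{proof}
The edges of $K$ at $v$ form a bond, so $v$ has at most $\beta$ neighbors in $K$. Fix the states of $v$ and of these neighbors in every possible way. For one such choice, let $I$ and $J$ be the neighbors in $K$ with greater and smaller states than $q_v$. Let $\kappa_0=\sum_{w\in I\cup J}\omega(q_v,q_w)$, and skip the choice if $\kappa_0>N$. Let $g$ be the function of the system on $K-v$ obtained by detaching the edges at $v$.

The test $g(\xi)\le\eta$ is a system on $K$. Keep the edges at $v$, add $\xi$ to $p$ in the rules of $I$, and give $v$ the single rule $(\kappa_0,-\eta,0)$. This rule forces $x_v=0$ and $\sum_{w\in J}x_w\le\eta$.

For every corner $(\xi,\eta)$ and every old rule $(\kappa,p,c)$ of $q_v$ with $\kappa\ge\kappa_0$, create the rule
\[
\big(\kappa-\kappa_0,\ \ p+\eta,\ \ \min(c,\xi)\big)
\]
for $q_v$. The rules created over all choices replace the old rules of $v$.

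In an old solution, $g(x_v)\le\sum_{w\in J}x_w$ for the states that it uses. The corner with $\eta=g(x_v)$ has $\xi\ge x_v$, so the corresponding new rule holds. Conversely, take a new solution that uses the displayed rule, and extend it to $K-v$ by an optimal $\xi$-solution. The old rule of $v$ holds because $\sum_{w\in J}x_w=\eta$, and the rules of $I$ hold because $x_v\le\xi$.
\end{proof}

\begin{lemma}
\label{lem:solve}
Let $L'\ge2$ bound $n$, $N$, $\log U$ and the length of a system on $H$. In time $(L')^{O(\beta^38^\beta)}$, we can decide whether the system has a solution and, if so, find the states of one.
\end{lemma}
\begin{proof}
We describe, by recursion on $b\le\beta$, a decision procedure for graphs with bonds of size at most $b$. If there is no edge, it checks that every node has a state $q$ with a rule satisfying $\kappa=0$ and $p\le d_qc$. This covers $b=0$.

Otherwise, it applies Lemma~\ref{lem:block} to a leaf block, and repeats until no edge remains. This takes at most $n$ applications, performed one after the other. To decide a system on a block $K$, it finds a largest bond $B$ of $K$ by trying all sets of at most $b$ edges. It then removes the edges of $B$ by nested applications of Lemma~\ref{lem:edge}. By Lemma~\ref{lem:seymour}, the resulting systems on $K-B$ can be passed to the procedure for $b-1$.

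One call makes at most
\[
n\cdot O\big(N^{\beta+1}\Psi\log(nU)\big)\cdot\big(O(N^2\Psi\log(nU))\big)^\beta=(L')^{O(\beta^28^\beta)}
\]
recursive calls, and the depth of the recursion is at most $\beta$.

It remains to bound the size of the systems. After each application of Lemma~\ref{lem:block}, we remove dominated rules, as in \cite{Nemhauser1969}: among the rules of a state with the same $\kappa$ and $c$, we keep one with the least $p$. Every system encountered is derived from the input by at most $\beta n$ block removals and $\beta(\beta+1)$ nested tests. A removal adds at most $N^{\beta+1}\Psi$ values of $c$, and a test adds at most one. So there are always $(L')^{O(\beta8^\beta)}$ rules. Each of these steps increases the largest $|p|$ by at most $nU$, so the numbers keep polynomial length. This proves the time bound for the decision problem.

To find a solution, fix the states one node at a time, using at most $nN$ further decisions.
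\end{proof}

\subsection{Main result}

\begin{theorem}
\label{theo:main}
Let $G$ be a network, $\beta=\beta(G)$ and $0<\eps\le1/2$. There is a deterministic algorithm running in time $(L/\eps)^{2^{O(\beta)}}$ that either reports correctly that $G$ has no feasible orientation, or returns
\begin{itemize}
\item a feasible orientation with $m\ge(1-\eps)m^*\ge m^*-\eps$, and
\item a feasible orientation with $R\le R^*+\eps$.
\end{itemize}
The problems \valid and \minmaxm are solved exactly in time $L^{2^{O(\beta)}}$.

If $G$ is a tree and $\Lambda=n+\log\Pi$, the two orientations are found with $O(n^5\Lambda^2\eps^{-3}\log(\Lambda/\eps))$ and $O(n^5\Lambda^2\eps^{-4})$ arithmetic operations, respectively.
\end{theorem}
\begin{proof}
Whether a graph has a bond of size at least $k$ can be decided in time $2^{O(k)}n^{O(1)}$ \cite{Duarte2021}, so we can first compute $\beta$. Apply Lemma~\ref{lem:factor} with precision $1/\lceil3/\eps\rceil$ for \maxminm and \minr, and use precision $1/2$ for \valid and \minmaxm. The absolute bound on $m$ follows from $m^*\le1$. Each search is carried out by Lemmas~\ref{lem:encode} and~\ref{lem:solve}. On a tree we use Lemma~\ref{lem:tree} instead, and $\log|Y|=O(\log(\Lambda/\eps))$.
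\end{proof}

\begin{remark}
Assume FPT $\neq$ W[1], and let $\mathcal C$ be a recursively enumerable class of connected graphs closed under subdivision. By Theorems~\ref{theo:large} and~\ref{theo:main}, the following are equivalent on $\mathcal C$: the bonds are bounded; \valid is polynomial; \minmaxm is polynomial; \maxminm has an FPTAS; \minr has an FPTAS with absolute error. If $\mathcal C$ is also closed under connected minors, the assumption P $\neq$ NP suffices.
\end{remark}

\section{Conclusion}

The approximation schemes known for trees extend to all networks with bounded bonds, and they can be made much faster on trees themselves. Under the assumptions of Theorems~\ref{theo:large} and~\ref{theo:log}, bounded bonds are also necessary for classes closed under subdivision, and the exponent cannot be subexponential in $\beta$.

The general algorithm has a large exponent even for small $\beta$, so cacti and rings of rings deserve dedicated algorithms. We have not determined the best base of the exponential in $\beta$. Finally, our reductions use large numbers and tight productions. They say nothing about networks of bounded treewidth whose data are written in unary, or in which a slight overload is tolerated.

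\end{document}
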